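\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\journal{\ }

\begin{document}

\begin{frontmatter}

\title{On the Existence of a Capacity for Noisy Computations with Separately Encoded Operands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a noisy computation has a positive capacity in the model of Elias, where operands are encoded separately and decoding is injective. The operation is any function of several operands from finite alphabets, and the device is any finite memoryless channel. For sources of finite energy, such as uniform operands, the number of uses of the device needed to obtain $k$ results reliably is $\Theta(k)$, $\Theta(k\log k)$ or infinite. A decidable algebraic criterion tells which case holds, and the converse is strong.

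Injectivity is then dropped, for independent memoryless operands and for operations which cannot be written as a sum in an abelian group. If $n$ devices, each with $\ell$ input bits and transition probabilities bounded away from zero, reliably deliver $k$ results, then $n\ell\geq c\,k\log(k/(1+\Delta))$. Here $\Delta$ is the entropy of the fault-free output given the results. The bound is tight up to a constant factor when $\Delta\leq k^{1-\Omega(1)}$ and $\ell$ lies between a constant and $\log k$. In particular, on a fixed device of this kind, such an operation has a positive rate only if the decoder itself destroys information at a positive rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Coding makes transmission reliable at the price of a constant redundancy. Repetition, on which von Neumann built his treatment of unreliable gates \cite{VN}, needs a redundancy of order $\log k$ to get $k$ results right. Elias \cite{Elias} asked whether coding can remove this factor for computation too.

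The question makes sense only if the reliable encoders and decoder are prevented from doing the work. Elias therefore required that each operand be encoded without knowledge of the others, and that the decoder be one-to-one on fault-free outputs. Linear codes then protect addition modulo 2 at a positive rate, whereas nothing of the kind exists for AND. This negative answer was developed by Peterson and Rabin \cite{PR} and by Winograd \cite{Win}, and Ahlswede \cite{Ahl} proved weak and strong converses. These works deal with Boolean operations. The case of AND amounts to non-adaptive noisy group testing with a linear number of defective items, for which the order $k\log k$ and even the exact constant are now known \cite{Sca,Hin}. Outside the Boolean case, it is known that group codes over nonabelian groups have poor distance properties \cite{For,IPE}.

Positive results for general operations have been obtained by giving up one of the requirements. Winograd and Cowan \cite{WC} and Simon \cite{Simon} encode the operands jointly. Nazer and Gastpar \cite{NG}, following K\"orner and Marton \cite{KM}, leave the decoder free. Schemes based on polynomial or algebraic-geometry codes \cite{Spi,Ran,Ans} multiply codewords into a larger code, in which one result has many representatives.

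Simon \cite{Simon} formulates the general problem: given a function and a noisy device, not necessarily a perfect gate followed by a channel, decide whether reliable codes exist and find their cost. He treats it with joint encoding. The present paper treats it under the two requirements of Elias. It decides the existence of a positive capacity, and finds the order of the cost, for every finite operation and every finite memoryless device. It then shows that the main obstruction survives when injectivity is only approximate.

Part~\ref{PartModel} sets up the model (Section~\ref{SecModel}) and the algebraic notions in which the answer is expressed (Section~\ref{SecMorphisms}).

Part~\ref{PartExistence} proves the classification, Theorem~\ref{ThmMain}, for sources of finite energy. The capacity is positive exactly when any two results can be told apart either with no possibility of error, or through an abelian group structure present in both the operation and the device. Otherwise repetition is optimal up to a constant factor, or no reliable code exists at all. Section~\ref{SecCoding} gives the statement and the codes. Section~\ref{SecSensitivity} contains the main step: in the absence of such a group, each output of the device is sensitive to a bounded number of results on average, whatever the encoders do. The converse follows in Section~\ref{SecConverse}. Section~\ref{SecExamples} gives examples. For instance, a noisy integer adder cannot add integers at a positive rate, although a large enough modular adder can.

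Part~\ref{PartTradeoff} allows arbitrary decoders, and devices which grow with $k$. It is restricted to independent memoryless operands, to operations which are not sums in an abelian group, and to transition probabilities bounded away from zero. Theorem~\ref{ThmTradeoff} in Section~\ref{SecTradeoff} is a trade-off between the redundancy, the number of inputs of a device and the entropy discarded by the decoder. Section~\ref{SecConsequences} discusses its tightness and draws two consequences. The first concerns circuit depth. The second says that, on a fixed device and at a positive rate, the decoder must reduce entropy at a positive rate, which is the mark of a true computation according to \cite{WC,Simon}.

\part{Preliminaries: operations, devices and codes}\label{PartModel}

\section{Model of reliable computation}\label{SecModel}

This section defines the codes and sources under consideration. All alphabets are finite, $m\geq2$ is fixed, and logarithms are natural unless a base is shown.

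\begin{definition}
An {\em operation} is a map $g$ from $\X=\X_1\times\cdots\times\X_m$ onto a set $\Z$ of at least two {\em results}. Elements of $\X$ are called {\em letters}, and $g^k$ is $g$ applied letter by letter to a block of length $k$.

A {\em device} is a memoryless channel $F$ from $A_1\times\cdots\times A_m$ to $\Y$. Its {\em state} on the input $u$ is the probability distribution $f(u)=F(\cdot|u)$. The device is {\em strictly noisy} if all the $F(y|u)$ are positive.
\end{definition}

A {\em noisy gate} is an operation followed by a channel whose matrix has positive entries and pairwise distinct rows. Its state can be identified with its fault-free output.

\begin{definition}
A $(k,n)$-{\em code} consists of encoders $\mathcal U_s:\X_s^k\to A_s^n$, $s=1,\dots,m$, and of a decoder $\mathcal V:\Y^n\to\Z^k$. On the operands $x=(x^1,\dots,x^m)$, the $j$-th use of the device has the state
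$$
T_j(x)=f\big(\mathcal U_1(x^1)_j,\dots,\mathcal U_m(x^m)_j\big),
$$
and the outputs $Y_j$ are drawn independently from the distributions $T_j(x)$. The code has {\em injective decoding} if $T(x)=(T_1(x),\dots,T_n(x))$ depends only on $g^k(x)$.
\end{definition}

For a noisy gate, the last condition says that a block of results has only one fault-free representative. It is the half of the definition in \cite{Simon} which restricts the decoder, imposed here on all operands. The other half, that distinct results have distinct representatives, is not needed for the converse, and holds for the codes constructed below.

A {\em source} gives a random block $X=(X_1,\dots,X_k)\in\X^k$ for each $k$. Write $Z=g^k(X)$ and $T=T(X)$. The {\em error probability} is $P(\mathcal V(Y)\neq Z)$.

\begin{definition}
A source has {\em finite energy} if there is $\theta>0$ such that, for all $k$, $i$ and $a\in\X$, the conditional probability of $X_i=a$ given the other letters is at least $\theta$. It is a {\em product source} if the letters are i.i.d., with a distribution of full support under which the $m$ operands are independent.
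\end{definition}

Product sources have finite energy. So do stationary Markov chains on $\X$ with positive transition probabilities, for which the operands may be correlated.

\begin{definition}
For $0<\lambda<1$, $n(k,\lambda)$ is the least $n$ for which there is a $(k,n)$-code with injective decoding and error probability at most $\lambda$. It is infinite if there is none. The {\em capacity} $C(g,F)$ is the supremum of $\liminf k/n$ over sequences of such codes whose error probability tends to $0$, and is $0$ if there is no such sequence.
\end{definition}

Finite energy gives $P(Z=z)\leq(1-\theta)^k$. Hence every code, with injective decoding or not, satisfies
\begin{equation}\label{EqCounting}
P(\mathcal V(Y)=Z)\leq|\Y|^n(1-\theta)^k .
\end{equation}

\section{Morphisms and additive operations}\label{SecMorphisms}

This section describes what one use of the device can do under injective decoding.

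\begin{definition}
A {\em morphism of order $k$} is a family of maps $U_s:\X_s^k\to A_s$ such that
$$
f\big(U_1(x^1),\dots,U_m(x^m)\big)=W(g^k(x))
$$
for some function $W$ on $\Z^k$. A morphism of order $1$ {\em separates} two results $b,b'$ if $W(b)\neq W(b')$. It separates them {\em surely} if these two distributions have disjoint supports.
\end{definition}

A code with injective decoding is a list of $n$ morphisms of order $k$ together with a decoder. Fixing the letters at some positions turns a morphism into a morphism of lower order. Morphisms are a form of the polymorphisms of universal algebra and social choice theory. See \cite{CF} for their classification in the Boolean case, and \cite{DH} for the question of when only trivial ones exist.

\begin{definition}\label{DefLinear}
A morphism of order $1$ is {\em linear} if $U_s=v_s\circ\varphi_s$, with maps $\varphi_s:\X_s\to G_s$ and $v_s:G_s\to A_s$ and finite abelian groups $G_s$, and if for some subgroup $N$ of $G_1\times\cdots\times G_m$:
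\begin{itemize}
\item[(L1)] the class of $(\varphi_1(a_1),\dots,\varphi_m(a_m))$ modulo $N$ depends only on $g(a)$;
\item[(L2)] $f(v_1(\gamma_1),\dots,v_m(\gamma_m))$ depends only on the class of $\gamma$ modulo $N$.
\end{itemize}
It is {\em small} if $|G_s|\leq|A_s|!$ for all $s$.
\end{definition}

Condition (L2) bears on the whole groups, and not only on the images of the $\varphi_s$. The next notion involves the operation alone.

\begin{definition}
A map $w$ from $\Z$ to an abelian group is {\em additive} if $w(g(a))=\varphi_1(a_1)+\cdots+\varphi_m(a_m)$ for some maps $\varphi_s$. The operation $g$ is {\em additive} if it has an injective additive map.
\end{definition}

Additive maps are the abelian embeddings of \cite{BKM} for the graph of $g$. A finite product of additive maps is additive. Thus, if $g$ is not additive, there are results $b\neq b'$ with $w(b)=w(b')$ for every additive $w$. If $g$ is additive, the group can be taken finite, because finitely generated abelian groups are residually finite.

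\part{Existence of a capacity under injective decoding}\label{PartExistence}

\section{The classification and its direct part}\label{SecCoding}

This section states the first main result and proves its upper bounds.

\begin{theorem}\label{ThmMain}
Let $g$ be an operation and $F$ a device. Let the source have finite energy, and let $0<\lambda<1$. As $k\to\infty$:
\begin{enumerate}
\item if every pair of distinct results is separated surely or by a linear morphism, then $n(k,\lambda)=\Theta(k)$ and $C(g,F)>0$;
\item if this fails, but every pair is separated by some morphism, then $n(k,\lambda)=\Theta(k\log k)$;
\item if some pair is separated by no morphism, then $n(k,\lambda)=\infty$ for large $k$.
\end{enumerate}
In cases 2 and 3, $C(g,F)=0$, and the error probability of codes with injective decoding and $n=o(k\log k)$ tends to $1$. If $F$ has rational entries, an algorithm decides which case holds.
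\end{theorem}

The upper bounds hold for every value of the operands, so the theorem is also true for the maximal error probability. Their proof uses linear codes in the manner of \cite{Elias,KM,NG}.

\begin{proposition}\label{PropCoding}
There are codes with injective decoding and vanishing maximal error probability, with $n=O(k)$ in case 1 and $n=O(k\log k)$ in case 2.
\end{proposition}

\begin{proof}
The Bhattacharyya coefficient of two distributions is $\sum_y\sqrt{t(y)t'(y)}$. It is multiplicative over independent outputs, and bounds the probability that maximum likelihood decoding mistakes one for the other. It is at most some $\beta<1$ for any two distinct states.

In case 2, apply to each letter, $L$ times, a separating morphism for each pair. Decoding letter by letter fails with probability at most $k|\Z|\beta^L$, so $L=O(\log k)$ is enough.

In case 1, for each pair which is separated surely, apply the corresponding morphism once to each letter. For any other pair $b,b'$, take a linear morphism separating it. Enlarge $N$ to the group of all translations which preserve the function in (L2), and put $G=(\prod_sG_s)/N$. This function becomes a map $\omega$ on $G$ with no nonzero period. By (L1) there is a map $\chi:\Z\to G$ with $W=\omega\circ\chi$, so that $\chi(b)\neq\chi(b')$.

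Draw $\gamma\in\prod_sG_s$ and $e\in\{0,1\}^k$ uniformly, and let encoder $s$ produce $v_s(\gamma_s+\sum_ie_i\varphi_s(x^s_i))$. This is a morphism of order $k$, with state $\omega(\gamma+\sum_ie_i\chi(z_i))$. Suppose that $\{z_i,z'_i\}=\{b,b'\}$ for some $i$. Then $\sum_ie_i(\chi(z_i)-\chi(z'_i))\neq0$ with probability at least $1/2$. The states for $z$ and $z'$ therefore differ with probability at least $1/(2|G|)$, and their expected Bhattacharyya coefficient is at most $1-(1-\beta)/(2|G|)$.

Use $Lk$ independent morphisms of this kind for each such pair. If the constant $L$ is large, the expected sum of the Bhattacharyya coefficients of the output blocks, over the at most $|\Z|^{2k}$ pairs $z\neq z'$, is at most $2^{-k}$. Some choice achieves this bound.
\end{proof}

\section{Sensitivity of morphisms}\label{SecSensitivity}

In this section, $b\neq b'$ are two results which no small linear morphism separates. Let $z^{i\leftarrow b}$ be the block $z$ with its $i$-th symbol replaced by $b$. The {\em sensitivity} of a morphism at $z$ is
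$$
S(z)=\#\{i:\ z_i=b,\ W(z^{i\leftarrow b'})\neq W(z)\}.
$$

\begin{lemma}\label{LemSensitivity}
For a source of finite energy, $\E\,S(Z)^2\leq K$ for every morphism of every order, where $K$ depends only on $\theta$ and on the $|A_s|$.
\end{lemma}

The proof queries letters until the morphism stops simplifying. View $W\circ g^k$ as an array indexed by $\X_1^k\times\cdots\times\X_m^k$. Fixing $x^s$ gives a {\em slice} in direction $s$, and there are at most $|A_s|$ distinct such slices. The {\em size} of the morphism is the sum over $s$ of the numbers of distinct slices. Fixing letters selects a sub-array, so it increases none of these numbers. The morphism is {\em stable} if no way of fixing one or two letters decreases its size.

\begin{lemma}\label{LemStable}
A stable morphism has at most $B=\sum_s\log_2(|A_s|!)$ positions $i$ for which $W(z^{i\leftarrow b})\neq W(z^{i\leftarrow b'})$ for some $z$.
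\end{lemma}

\begin{proof}
Let $\bar A_s$ be the set of distinct slices in direction $s$, and $\sigma_s(x^s)\in\bar A_s$ the slice at $x^s$. An entry of the array depends only on the slices through it:
$$
W(g^k(x))=\bar f\big(\sigma_1(x^1),\dots,\sigma_m(x^m)\big).
$$
Distinct elements of $\bar A_s$ give distinct slices of $\bar f$. For $e\in\X_s$, let $\sigma_s^{i,e}$ be $\sigma_s$ applied after replacing the $i$-th symbol by $e$. By stability, $\sigma_s^{i,e}$ maps onto $\bar A_s$, and this remains true when symbols are replaced at two positions.

{\em Step 1: each position acts by permutations.} Fix $i$. For $e,e'\in\X_s$, write $e\approx e'$ if $\sigma_s^{i,e'}=\pi\circ\sigma_s^{i,e}$ for a permutation $\pi$ of $\bar A_s$. By surjectivity $\pi$ is unique; call it $\pi_{e,e'}$. The relation $\approx$ is an equivalence, and $\pi_{e',e''}\pi_{e,e'}=\pi_{e,e''}$.

Let $a,a'$ be letters with $g(a)=g(a')$. For all $x$,
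$$
\bar f\big(\sigma_1^{i,a_1}(x^1),\dots,\sigma_m^{i,a_m}(x^m)\big)=\bar f\big(\sigma_1^{i,a'_1}(x^1),\dots,\sigma_m^{i,a'_m}(x^m)\big).
$$
Suppose that two values of $x^s$ have the same image under $\sigma_s^{i,a_s}$. They give the same left-hand side, hence the same right-hand side, for all values of the other operands. The other maps on the right are onto, so the two images under $\sigma_s^{i,a'_s}$ give the same slice of $\bar f$, and are equal. Thus $\sigma_s^{i,a'_s}$ is a function of $\sigma_s^{i,a_s}$. Both are onto, so this function is a permutation. It follows that
\begin{equation}\label{EqAuto}
a_s\approx a'_s\ \text{ for all }s,\qquad \bar f(\pi_{a_1,a'_1}t_1,\dots,\pi_{a_m,a'_m}t_m)=\bar f(t)\ \text{ for all }t .
\end{equation}

{\em Step 2: different positions commute.} Let $\Gamma_{i,s}$ be the group generated by the $\pi_{e,e'}$ for position $i$ and direction $s$. For $i\neq i'$, replacing the symbols at $i$ and $i'$ in either order gives the same block. By surjectivity with two symbols fixed, the generators of $\Gamma_{i,s}$ commute with those of $\Gamma_{i',s}$.

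A nonabelian $\Gamma_{i,s}$ is therefore not contained in the group generated by the $\Gamma_{i',s}$ with $i'<i$. Adjoining it at least doubles the order of that group. So all the groups $\Gamma_{i,1},\dots,\Gamma_{i,m}$ are abelian, except for at most $B$ positions $i$.

{\em Step 3: abelian positions.} Let $i$ be a position where these groups are abelian, and suppose that $W(z^{i\leftarrow b})\neq W(z^{i\leftarrow b'})$. Choose $x,a,a'$ with $g^k(x)=z$, $g(a)=b$ and $g(a')=b'$. A small linear morphism separating $b$ and $b'$ will be constructed, which is a contradiction.

Suppose first that $a_s\not\approx a'_s$ for some $s$. Then $|\bar A_s|\geq2$, so $f$ depends on its $s$-th argument. Take $G_s=\mathbb Z/2$, with the other groups and $N$ trivial. Let $\varphi_s$ be the indicator of the $\approx$-class of $a_s$. Condition (L1) follows from (\ref{EqAuto}), and (L2) is void. Choose $v_1,\dots,v_m$ so that the two elements of $G_s$ give different states.

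Suppose now that $a_s\approx a'_s$ for all $s$. Take $G_s=\Gamma_{i,s}$, and let $N$ be the group of all $\gamma\in\prod_sG_s$ such that $\bar f(\gamma_1t_1,\dots,\gamma_mt_m)=\bar f(t)$ for all $t$. Choose a base point in each $\approx$-class, taking $a_s$ in its own class. Put $\varphi_s(e)=\pi_{o,e}$, where $o$ is the base point of the class of $e$. Then $\varphi_s(e')=\pi_{e,e'}\varphi_s(e)$ whenever $e\approx e'$, so (L1) follows from (\ref{EqAuto}).

Let $t_s^*=\sigma_s^{i,a_s}(x^s)$, and let $v_s(\gamma_s)$ be the value of $U_s$ at any block whose slice is $\gamma_st_s^*$. Then
$$
f\big(v_1(\gamma_1),\dots,v_m(\gamma_m)\big)=\bar f(\gamma_1t_1^*,\dots,\gamma_mt_m^*),
$$
which gives (L2). The states of this morphism at $a$ and $a'$ are $W(z^{i\leftarrow b})$ and $W(z^{i\leftarrow b'})$, and these differ.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemSensitivity}]
Proceed in rounds. While the current morphism is not stable, choose one or two positions where some letters would decrease its size, and fix these positions to their values in $X$. Given the past, a round decreases the size with probability at least $\theta^2$. The initial size is at most $q=\sum_s|A_s|$. So the number $R$ of rounds is stochastically dominated by a sum of $q$ geometric variables of parameter $\theta^2$, and $\E R^2\leq2q^2/\theta^4$.

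A position counted in $S(Z)$ has either been fixed, or is one of the at most $B$ positions given by Lemma~\ref{LemStable} for the final morphism. Hence $S(Z)\leq2R+B$.
\end{proof}

\section{The converse}\label{SecConverse}

This section turns bounded sensitivity into decoding errors. The use of many positions with disjoint sets of informative outputs is borrowed from group testing \cite{Hin}.

\begin{proposition}\label{PropConverse}
Let the source have finite energy, and let $b\neq b'$ be separated neither surely nor by a small linear morphism. For every $\epsilon>0$ there is $c>0$ such that codes with injective decoding and $n\leq ck\log k$ are correct with probability at most $\epsilon+o(1)$. If no morphism separates $b$ and $b'$, they are correct with probability $o(1)$, whatever $n$ is.
\end{proposition}

\begin{proof}
Let $W_1,\dots,W_n$ come from the morphisms of the code, with sensitivities $S_j$. Given $z$, put $I=\{i:z_i=b\}$. For $i\in I$, put $z^i=z^{i\leftarrow b'}$ and $D_i=\{j:W_j(z^i)\neq W_j(z)\}$. Then
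$$
\sum_{i\in I}\sum_{j\in D_i}S_j(z)=\sum_jS_j(z)^2 .
$$
By Lemma~\ref{LemSensitivity}, Markov's inequality and finite energy, with probability at least $1-\epsilon-o(1)$ this sum is at most $Kn/\epsilon$ and $|I|\geq\theta k/2$. Fix such a $z$.

Put $d=4Kn/(\epsilon\theta k)$. At least $\theta k/4$ positions $i\in I$ satisfy $\sum_{j\in D_i}S_j(z)\leq d$. For each of them, $D_i$ has at most $d$ elements and meets at most $d$ other sets $D_{i'}$. A greedy choice gives a set $I'$ of at least $\theta k/(4(d+1))$ such positions, with pairwise disjoint $D_i$.

For $j\in D_i$, fixing all the letters but the $i$-th gives a morphism of order $1$ with states $W_j(z)$ and $W_j(z^i)$ at $b$ and $b'$. The supports of these states therefore have a common point $y_j$. Let $E_i$ be the event that $Y_j=y_j$ for all $j\in D_i$. Let $p\in(0,1/2]$ be a lower bound on the nonzero entries of $F$. Given $Z=z$, the events $E_i$, $i\in I'$, are independent and have probability at least $p^d$. For $y\in E_i$,
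$$
P(Z=z^i,Y=y)\geq\theta p^d\,P(Z=z,Y=y).
$$

Choose $c$ so that $n\leq ck\log k$ implies $p^d\geq k^{-1/4}$. By Chebyshev's inequality, at least $k^{2/3}$ of the $E_i$ occur with probability $1-o(1)$. In that case the posterior probability of $z$ is at most $\delta_k=\theta^{-1}k^{-5/12}$. A decoder is correct, with a guess of posterior probability at most $\delta_k$, with probability at most $\delta_k$. This proves the first statement.

If no morphism separates $b$ and $b'$, all the $D_i$ are empty. The argument then applies with $d=0$ to every $z$ with $|I|\geq\theta k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
The upper bounds are Proposition~\ref{PropCoding}. The lower bounds are (\ref{EqCounting}) and Proposition~\ref{PropConverse} with $\epsilon<1-\lambda$. The two propositions together also show that the condition of case 1 is unchanged if only small linear morphisms are allowed. The three conditions can thus be checked by a finite search.
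\end{proof}

\section{Examples}\label{SecExamples}

This section applies Theorem~\ref{ThmMain} to some familiar operations, and gives the value of the capacity for abelian group laws.

\subsection{Operations which are not additive}

A strictly noisy device separates no pair surely, and a linear morphism separating a pair gives, by (L1), an additive map separating it. Hence an operation which is not additive has zero capacity on {\em every} strictly noisy device. On a noisy gate for the operation itself, its cost is $\Theta(k\log k)$.

For $m=2$, an additive map satisfies
$$
w(g(a,e))+w(g(a',e'))=w(g(a,e'))+w(g(a',e)).
$$
So $g$ is not additive if some $2\times2$ sub-table has exactly three equal entries. This covers AND, the minimum and the maximum on an ordered set, nonzero multiplication in any finite ring, and the equality test on at least three symbols. For a group law, the same identity shows that $w-w(1)$ is a homomorphism. A group law is thus additive exactly when it is commutative.

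\subsection{Adders and comparators}

Let $g$ be the addition of two integers from $\{0,\dots,M-1\}$, $M\geq2$. On a noisy gate for addition modulo $q\geq2M-1$, reduction modulo $q$ is a linear morphism which separates all pairs. The capacity is positive.

Consider instead a noisy gate which adds integers from any range containing $\{0,\dots,M-1\}$, and take a linear morphism. Since $g(a+1,e)=g(a,e+1)$, the group $N$ contains $(\delta_1,-\delta_2)$, where $\delta_1=\varphi_1(a+1)-\varphi_1(a)$ and $\delta_2=\varphi_2(e+1)-\varphi_2(e)$. By (L2), the integer $v_1(\gamma+\delta_1)-v_1(\gamma)$ does not depend on $\gamma$. It is zero, because $\delta_1$ has finite order. So $U_1$ is constant, and so is $U_2$ by symmetry. The cost is $\Theta(k\log k)$, although $g$ is additive.

Finally, a noisy gate which tests equality on $\mathbb Z/q$ can test whether $a=b-e$. For addition modulo $q$, this is a linear morphism which separates $b$ from all other results. For $q\geq3$, such a comparator therefore adds modulo $q$ at a positive rate, but cannot compare at a positive rate.

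\subsection{Abelian group laws}

Let $g$ be the addition in a finite abelian group $G\neq0$. Call {\em adder} a finite abelian group $H$ with maps $v_s:H\to A_s$ and a channel $\omega$ such that $f(v_1(h_1),\dots,v_m(h_m))=\omega(\cdot|h_1+\cdots+h_m)$. For a subgroup $L$ of $G$, let $L_H$ be the subgroup of $H$ generated by the images of $L$ under all homomorphisms $G\to H$. Put $I_L=I(V;Y\,|\,V+L_H)$, where $V$ is uniform on $H$ and $Y$ is the output of $\omega$ on $V$. The following formula is an adaptation of the coding theorems for abelian group codes \cite{CoF,SP}.

\begin{proposition}
For the uniform source,
$$
C(g,F)=\max_\nu\ \min_{L\neq0}\ \frac{\E_\nu I_L}{\log|L|},
$$
where $\nu$ ranges over the distributions on the finitely many adders with $|H|\leq|A_1|$, taken up to isomorphism.
\end{proposition}

\begin{proof}
In a morphism of order $k$, $U_1(x)=U_1(x')$ implies that $x-x'$ is a period of $W$. The quotient $H$ of $G^k$ by the group of periods is thus an adder with $|H|\leq|A_1|$, and $L^k$ is mapped into $L_H$. For a reliable code, Fano's inequality and memorylessness give
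$$
k\log|L|-o(k)\leq I(Z;Y\,|\,Z+L^k)\leq n\,\E_\nu I_L ,
$$
where $\nu$ is the empirical distribution of the adders.

Conversely, use the adders in the proportions $\nu$, at a rate below the stated value. At use $j$, choose independently and uniformly a homomorphism $\Lambda_j:G^k\to H_j$ and a shift $\gamma_j\in H_j$. Every encoder applies $\Lambda_j$, and the first adds $\gamma_j$, so that $\omega_j$ receives $h_j(z)=\Lambda_jz+\gamma_j$. Let $\omega_j^L(\cdot|h)$ be the average of $\omega_j$ over $h+L_{H_j}$. The decoder looks for a unique $z$ such that
$$
\prod_j\omega_j(Y_j|h_j(z))\geq e^{\sqrt k}\,|L|^k\prod_j\omega_j^L(Y_j|h_j(z))\quad\text{for all }L\neq0 .
$$
The true block $z$ passes with probability $1-o(1)$, by the law of large numbers. Let $z'\neq z$, and let $L$ be generated by the entries of $z'-z$. Given $Y$ and the $h_j(z)$, the $h_j(z')$ are independent and uniform on $h_j(z)+L_{H_j}$. By Markov's inequality, $z'$ passes with probability at most $e^{-\sqrt k}|L|^{-k}$. There are at most $|L|^k$ such blocks for each $L$.
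\end{proof}

\part{Arbitrary decoders and larger devices}\label{PartTradeoff}

\section{A trade-off for operations which are not additive}\label{SecTradeoff}

One may object that Theorem~\ref{ThmMain} rests on an exact identity and on a device of fixed size. This section removes both assumptions, for operations which are not additive.

Codes are now arbitrary, and their $n$ uses may involve $n$ different devices, which may depend on $k$. A device is of {\em type} $(\ell,p)$ if it has at most $2^\ell$ input tuples and all its transition probabilities are at least $p$. The {\em discarded entropy} of a code is
$$
\Delta=H(T|Z).
$$
It vanishes exactly when decoding is injective. For noisy gates whose fault-free outputs are correctly decoded, it equals $H(T)-H(Z)$, the entropy which the decoder removes when no fault occurs.

\begin{theorem}\label{ThmTradeoff}
Let $g$ be an operation which is not additive. Fix a product source, $0<p\leq1/2$ and $0<\lambda<1$. There are $c>0$ and $k_0$ such that, for all $k\geq k_0$ and $\ell\geq1$, every $(k,n)$-code on devices of type $(\ell,p)$ with error probability at most $\lambda$ satisfies
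$$
n\,\ell\ \geq\ c\,k\log\frac{k}{1+\Delta}.
$$
\end{theorem}

Fix $b\neq b'$ on which all additive maps agree, and let $\mu$ be the distribution of one result. Let $Q$ be the orthogonal projection of $L^2(\Z,\mu)$ onto the line of functions of mean zero supported by $\{b,b'\}$. For $0\leq\tau\leq1$, $(\mathrm{Id}-\tau Q)^{\otimes k}$ is a Markov operator. It redraws each symbol lying in $\{b,b'\}$, with probability $\tau$, from $\mu$ conditioned on $\{b,b'\}$.

Let $Q_i$ be $Q$ acting on position $i$. The eigenspace of $\sum_iQ_i$ for the eigenvalue $d$ consists of the functions of {\em degree} $d$. The operator above multiplies them by $(1-\tau)^d$. Write $h^{>d}$ for the part of $h$ of degree greater than $d$. A {\em box} is a set $B_1\times\cdots\times B_m$ with $B_s\subset\X_s^k$.

\begin{lemma}\label{LemDegree}
For every $\eta>0$ there is $\alpha>0$ such that, for every $k$ and every box, the function $h(z)=P(X\in B_1\times\cdots\times B_m\,|\,Z=z)$ satisfies $\|h^{>\eta k}\|_2\leq e^{-2\alpha k}$.
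\end{lemma}

The principle that correlations of high degree come only from abelian embeddings is due to Bhangale, Khot and Minzer \cite{BKM}, as is the plan of proving it by induction on the number of positions. It was extended to all arities in \cite{BKLM}. An exponentially small bound is needed here, and \ref{AppDegree} gives a direct proof which uses the independence of the operands.

\begin{proof}[Proof of Theorem~\ref{ThmTradeoff}]
The idea is that a sample of about $k/\ell$ states does not notice many changes of $Z$. A great many blocks of results then have states close to the true ones.

{\em Parameters.} Put $\epsilon=(1-\lambda)/4$ and $\eta=\mu(b)\mu(b')/128$, and take $\alpha$ from Lemma~\ref{LemDegree}. Put
$$
D=(1+\Delta)/\epsilon,\qquad M=\lceil2D+2\log(3/\epsilon)\rceil,\qquad r=\lfloor\alpha k/\ell\rfloor .
$$
Then $M=\Theta(1+\Delta)$. Output alphabets have at most $1/p$ elements, so (\ref{EqCounting}) gives $n\geq c_1k$ for large $k$, with $c_1>0$. This proves the theorem if $\ell>\alpha k$, or if $k/(1+\Delta)$ is bounded by a constant. Assume therefore that $r\geq1$, $M\leq\alpha k$ and $2M\leq\eta k$.

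Let $\tau_1=1/(2\eta k)$ and $\Pi=(\mathrm{Id}-\tau_1Q)^{\otimes k}$. The eigenvalues of $\Pi$ lie in $[0,1]$, and in $[1/2,1]$ in degree at most $\eta k$. The power $\Pi^j$ is the same operator with parameter $\tau_j=1-(1-\tau_1)^j$, and
\begin{equation}\label{EqTau}
\frac{M}{4\eta k}\leq\tau_j\leq\frac{2M}{\eta k}\qquad\text{for }M\leq j\leq4M .
\end{equation}
Given $z$ and $j\geq0$, draw $Z'$ from $\Pi^j(z,\cdot)$, then $T'$ from the distribution of $T$ given $Z=Z'$. With $d$ the Hamming distance, put
$$
K_j(z,t)=\E\big(1-d(t,T')/n\big)^r .
$$
This is the probability that $t$ and $T'$ agree on a list $J$ of $r$ independent uniform indices.

{\em Step 1: agreement is not too rare.} Let $\mathcal B$ be the set of pairs $(z,t)$ such that $P(t|z)\geq e^{-D}$ and $K_j(z,t)\leq e^{-5M}$ for all $M\leq j\leq4M$. It will be shown that $P((Z,T)\in\mathcal B)\leq\epsilon$.

For a list $J$ and a value $u$ of $T_J$, put
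$$
h_u(z)=P(T_J=u\,|\,Z=z),\qquad \tilde h_u(z)=P\big(T_J=u,\ (Z,T)\in\mathcal B\,|\,Z=z\big).
$$
Then $0\leq\tilde h_u\leq h_u$ and $\sum_u\|h_u\|_2^2\leq1$. The inputs of the devices in $J$ split $\X^k$ into at most $2^{r\ell}\leq e^{\alpha k}$ boxes, and $T_J$ is constant on each. By Lemma~\ref{LemDegree}, $\sum_u\|h_u^{>\eta k}\|_2\leq e^{-\alpha k}$. Define
$$
\phi(j)=\sum_{(z,t)\in\mathcal B}P(z,t)K_j(z,t)=\E_J\sum_u\langle\tilde h_u,\Pi^jh_u\rangle .
$$
By the definition of $\mathcal B$, $\phi(j)\leq e^{-5M}$ for $M\leq j\leq4M$. Since $K_0(z,t)\geq P(t|z)$, also $\phi(0)\geq e^{-D}P(\mathcal B)$.

Let $R(w)$ be the probability of at least $M$ successes in $4M$ independent trials of success probability $w$. It is a polynomial $\sum_{j=M}^{4M}a_jw^j$ with $\sum_j|a_j|\leq3^{4M}$. On $[0,1]$ its values lie in $[0,1]$, and $1-R(w)\leq e^{-M/2}$ on $[1/2,1]$ by Hoeffding's inequality. Splitting $h_u$ at degree $\eta k$ gives
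\begin{align*}
\phi(0)&=\sum_ja_j\phi(j)+\E_J\sum_u\big\langle\tilde h_u,(\mathrm{Id}-R(\Pi))h_u\big\rangle\\
&\leq3^{4M}e^{-5M}+e^{-M/2}+e^{-\alpha k}\ \leq\ 3e^{-M/2}.
\end{align*}
Hence $P(\mathcal B)\leq3e^{D-M/2}\leq\epsilon$.

Call $(z,t)$ {\em good} if $K_j(z,t)>e^{-5M}$ for some $M\leq j\leq4M$, and if at least $\mu(b)k/2$ symbols of $z$ equal $b$. By Markov's inequality, $P(T|Z)<e^{-D}$ has probability at most $\Delta/D\leq\epsilon$. For large $k$, $(Z,T)$ is therefore good with probability at least $1-3\epsilon$.

{\em Step 2: a good pair has many close competitors.} Fix a good $(z,t)$ and a corresponding $j$. The distance $d(z,Z')$ is a sum of independent indicators. By (\ref{EqTau}), its mean is at least $\mu(b)\mu(b')\tau_jk/2\geq16M$. So
$$
P(d(z,Z')<M)\leq e^M\,\E e^{-d(z,Z')}\leq e^{M-16(1-1/e)M}\leq e^{-9M}.
$$
Put $d_0=7Mn/r$. The event $d(t,T')>d_0$ contributes at most $e^{-7M}$ to $K_j(z,t)$. Consequently
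$$
P\big(d(z,Z')\geq M,\ d(t,T')\leq d_0\big)\geq e^{-5M}-e^{-7M}-e^{-9M}\geq e^{-6M}.
$$
A given change of a symbol from $z_i$ to $z'_i$ has probability at most $\tau_j\mu(z'_i)/\mu(z_i)$. Hence $P(z')\geq\tau_j^{-M}P(z)\Pi^j(z,z')$ whenever $d(z,z')\geq M$. Under the distribution of the source, this gives
$$
P\big(d(t,T)\leq d_0\big)\geq\tau_j^{-M}e^{-6M}P(z).
$$

{\em Step 3: decoding.} If $d(t,t')\leq d_0$, then $P(y|t')\geq p^{d_0}P(y|t)$ for every output block $y$. So every good pair satisfies
$$
P(z)P(y|t)\leq\xi^MP(y),\qquad\text{where }\ \xi=\frac{2e^6M}{\eta k}\,p^{-7n/r}.
$$
Multiply by $P(t|z)$, and sum over the good pairs and over the $y$ with $\mathcal V(y)=z$. The probability of correct decoding is then at most $3\epsilon+\xi^M$. It is at least $4\epsilon$, so $\xi\geq\epsilon^{1/M}\geq\epsilon$. This means that
$$
\frac{7n}{r}\log\frac1p\ \geq\ \log\frac{k}{1+\Delta}-O(1).
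$$
Since $r\geq\alpha k/(2\ell)$ and $n\ell\geq c_1k$, the theorem follows.
\end{proof}

\section{Consequences}\label{SecConsequences}

This section shows that Theorem~\ref{ThmTradeoff} is tight when little entropy is discarded, and applies it to circuits and to fixed devices.

\subsection{Tightness and circuit depth}

\begin{proposition}\label{PropTight}
Let $g$ be any operation, $0<p<1/2$ and $\ell_0=\sum_s\lceil\log_2|\X_s|\rceil$. For $\ell_0\leq\ell\leq\log k$, there are codes on devices of type $(\ell,p)$ with $\Delta=0$, vanishing maximal error probability and $n\ell=O(k\log k)$.
\end{proposition}

\begin{proof}
Cut the operands into groups of at most $\lfloor\ell/\ell_0\rfloor$ letters, with $O(k/\ell)$ groups in all. Write the results of a group as $O(\ell)$ bits. By the usual random coding bound, some binary linear code of length $O(\log k)$ carries these bits over a binary symmetric channel of parameter $p$ with error probability at most $k^{-2}$. Each device reads one group, computes one bit of the codeword, and flips it with probability $p$.
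\end{proof}

For $\Delta\leq k^{1-a}$, with $a>0$ fixed, this matches Theorem~\ref{ThmTradeoff} up to a constant factor.

Consider now a circuit of fan-in two and depth $d$ acting on separately encoded operands. Its internal gates are reliable, and its $n$ output bits are flipped independently with probability $p\in(0,1/2)$. Each output is a device of type $(2^d,p)$.

\begin{corollary}
Let $g$ not be additive, and fix a product source and $0<a<1$. The least depth of such circuits which compute $k$ results reliably, with $n=O(k)$ and $\Delta\leq k^{1-a}$, is $\log_2\log k+O(1)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{ThmTradeoff}. For the upper bound, take $\ell=\lfloor\log k\rfloor$ in Proposition~\ref{PropTight}. Each output is then the parity of $O(\log k)$ bits, each computed in constant depth.
\end{proof}

\subsection{The decoder has to compute}

For a fixed device, $\Delta$ can be replaced by $I(X;Y|Z)$. This is the information on the operands which reaches the decoder but is absent from the results.

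\begin{corollary}\label{CorDecoder}
For an operation $g$ and a product source, the following are equivalent:
\begin{enumerate}
\item $g$ is additive;
\item $C(g,F)>0$ for some strictly noisy device $F$;
\item some strictly noisy device has codes with $n=O(k)$, error probability bounded away from $1$ and $I(X;Y|Z)=o(k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $g$ has an injective additive map into a finite abelian group, a noisy gate for the addition of that group is in case 1 of Theorem~\ref{ThmMain}. So 1 implies 2. Injective decoding gives $I(X;Y|Z)=0$, so 2 implies 3.

Assume 3. By (\ref{EqCounting}), $n=\Theta(k)$. Let $\zeta>0$ be a lower bound on the $\ell^1$ distance between distinct states. By the chain rule,
$$
I(X;Y|Z)=I(T;Y|Z)=\sum_jI(T_j;Y_j\,|\,Z,Y_1,\dots,Y_{j-1}).
$$
Given $Z,Y_1,\dots,Y_{j-1}$, at most one state is at distance less than $\zeta/2$ from the distribution of $Y_j$. By Pinsker's inequality, the $j$-th term is at least $\zeta^2/8$ times the error probability of the best guess of $T_j$ from these variables. The average of these error probabilities therefore tends to $0$. Fano's inequality, applied to each $T_j$, gives $H(T|Y,Z)=o(k)$. Hence $\Delta=I(T;Y|Z)+H(T|Y,Z)=o(k)$. By Theorem~\ref{ThmTradeoff}, $g$ is additive.
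\end{proof}

\section{Further work}

Theorem~\ref{ThmTradeoff} says nothing about additive operations. It is not proved here that the criterion of Theorem~\ref{ThmMain}, which depends on the device, is unchanged when $\Delta=o(k)$ is allowed. The integer adder is the first case to examine.

The trade-off is not known to be tight when $\Delta=k^{1-o(1)}$. At a redundancy $n/k=\rho$ on a fixed strictly noisy device, it gives $\Delta\geq e^{-O(\rho)}k$. There may be a lower bound on $\Delta/k$ which does not depend on $\rho$.

The value of a positive capacity has been found only for abelian group laws. Faults inside a circuit, noisy encoders and cascaded computations are also outside the model of this paper.

\appendix

\section{Proof of Lemma~\ref{LemDegree}}\label{AppDegree}

For a complex function $u$ on a finite probability space and $0<\rho<1$, put $[u]_\rho=\|u\|_2^{1-\rho}\|u\|_\infty^\rho$. The sets $\X_s$ carry the distributions of the product source.

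The induction step concerns the following data. Let $\Omega_1,\dots,\Omega_m$ be finite probability spaces. Let $\Psi$ be a multilinear map from functions on these spaces to a complex Hilbert space $\mathcal H$, such that $\|\Psi(v_1,\dots,v_m)\|\leq\prod_s[v_s]_\rho$. Let $u_s$ be functions on $\X_s\times\Omega_s$ with $[u_s]_\rho=1$, and put $u_{s,e}=u_s(e,\cdot)$. For $a\in\X$ and $z\in\Z$, put
$$
\psi_a=\Psi(u_{1,a_1},\dots,u_{m,a_m}),\qquad w(z)=\E[\psi_a\,|\,g(a)=z].
$$
Thus $w\in L^2(\Z,\mu;\mathcal H)$. The numbers $r_{s,e}=\|u_{s,e}\|_2^2/\|u_s\|_2^2$ have mean $1$ over $e\in\X_s$, and $[u_{s,e}]_\rho^2\leq r_{s,e}^{1-\rho}$. By Jensen's inequality and the independence of the operands,
\begin{equation}\label{EqJensen}
\|w\|^2\leq\E_a\|\psi_a\|^2\leq\prod_s\E_e\,r_{s,e}^{1-\rho},\qquad \E_e\,r_{s,e}^{1-\rho}\leq1 .
\end{equation}

\begin{lemma}\label{LemStep}
For every $\delta>0$ there is $\rho\in(0,1)$ such that, for all such data, $\|w\|^2\geq1-\rho^2$ implies $\|Qw\|^2\leq\delta$.
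\end{lemma}

\begin{proof}
Otherwise, take counterexamples along a sequence $\rho\to0$. By (\ref{EqJensen}), $\E_e(r_{s,e}-r_{s,e}^{1-\rho})/\rho\leq\rho$. The $r_{s,e}$ are bounded, and $(r-r^{1-\rho})/\rho\to r\log r$ uniformly on bounded sets. Any limit point thus satisfies $\E_e\,r_{s,e}\log r_{s,e}\leq0$ and $\E_e\,r_{s,e}=1$. By strict convexity, $r_{s,e}\to1$ for all $s$ and $e$.

Put $\varepsilon_{s,e}=u_{s,e}/\|u_s\|_2\in L^2(\Omega_s)$. For all coefficient vectors $\xi_s\in\mathbb C^{\X_s}$, the hypothesis on $\Psi$ gives
$$
\Big\|\sum_a\xi_{1,a_1}\cdots\xi_{m,a_m}\psi_a\Big\|\leq\prod_s\Big\|\sum_e\xi_{s,e}\varepsilon_{s,e}\Big\|^{1-\rho}\|\xi_s\|_1^{\rho}.
$$
Pass to a subsequence along which the Gram matrices of $(\psi_a)_a$ and of each $(\varepsilon_{s,e})_e$ converge. Realize the limits by vectors with the same names. The $\varepsilon_{s,e}$ are now unit vectors, spanning spaces $E_s$, and the last inequality holds with $\rho=0$. It defines a multilinear map $\Psi_0$ on $E_1\times\cdots\times E_m$ such that
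$$
\Psi_0(\varepsilon_{1,a_1},\dots,\varepsilon_{m,a_m})=\psi_a,\qquad\|\Psi_0(v)\|\leq\prod_s\|v_s\| .
$$
In the limit, $\|w\|=1$ and $\|Qw\|^2\geq\delta$. Since $\|\psi_a\|\leq1$, the first equality forces $\psi_a=w(g(a))$ and $\|\psi_a\|=1$ for all $a$.

A linear contraction $L$ which preserves the norms of spanning vectors is an isometry, because these vectors lie in the kernel of the nonnegative operator $\mathrm{Id}-L^*L$. Applying this to each argument in turn gives $\|\Psi_0(v)\|=\prod_s\|v_s\|$ for all $v$. Complex polarization in each argument in turn then gives
$$
\langle\Psi_0(v),\Psi_0(v')\rangle=\prod_s\langle v_s,v'_s\rangle .
$$
Hence $\psi_a=\psi_{a'}$ if and only if $\bigotimes_s\varepsilon_{s,a_s}=\bigotimes_s\varepsilon_{s,a'_s}$.

For each $s$, number the complex lines spanned by the $\varepsilon_{s,e}$, and choose a unit vector on each. Let $l_s(e)$ be the number of the line of $\varepsilon_{s,e}$, and $\zeta_s(e)$ its coordinate on that line, a complex number of modulus $1$. The two tensor products are equal exactly when
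$$
\Lambda(a)=\Big(\prod_s\zeta_s(a_s),\ l_1(a_1),\dots,l_m(a_m)\Big)
$$
equals $\Lambda(a')$. In the abelian group $\mathbb C^\times\times\mathbb Z^m$, $\Lambda$ is a sum of functions of one operand. It depends only on $g(a)$, because $\psi_a$ does. So it defines an additive map, which takes the same value at $b$ and $b'$. Then $w(b)=w(b')$, that is $Qw=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemDegree}]
Take $\rho$ from Lemma~\ref{LemStep} with $\delta=\eta/6$, and put $\kappa=\rho^2/3$. For all data as above,
$$
\|(\mathrm{Id}+\kappa Q)w\|^2\leq\|w\|^2+3\kappa\|Qw\|^2\leq1+3\kappa\delta\leq e^{\kappa\eta/2}.
$$
The middle inequality follows from Lemma~\ref{LemStep} if $\|w\|^2\geq1-\rho^2$, and from $\|Qw\|\leq1$ otherwise.

For complex functions $u_s$ on $\X_s^k$, define
$$
\Psi_k(u_1,\dots,u_m)=e^{-\kappa\eta k/4}\,(\mathrm{Id}+\kappa Q)^{\otimes k}\ \E\Big[\prod_su_s(X^s)\,\Big|\,Z=\cdot\,\Big].
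$$
Then $\|\Psi_k(u)\|_2\leq\prod_s[u_s]_\rho$, by induction on $k$. This is an equality for $k=0$. For $k\geq1$, normalize $[u_s]_\rho=1$, and take $\Omega_s=\X_s^{k-1}$ and $\Psi=\Psi_{k-1}$. The letters being independent, $\Psi_k(u)=e^{-\kappa\eta/4}(\mathrm{Id}+\kappa Q)w$, whose norm is at most $1$.

Finally, let $u_s$ be the indicator of $B_s$, so that $[u_s]_\rho\leq1$. The operator $(\mathrm{Id}+\kappa Q)^{\otimes k}$ multiplies the part of degree $d$ by $(1+\kappa)^d\geq e^{\kappa d/2}$. Hence
$$
\|h^{>\eta k}\|_2\leq e^{-\kappa\eta k/2}\,e^{\kappa\eta k/4}=e^{-2\alpha k},\qquad\alpha=\kappa\eta/8 .
$$
\end{proof}

\end{document}
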